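# On the Hölder dependence of Filippov solutions on the initial state for bimodal piecewise affine systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast two Filippov solutions of a bimodal piecewise affine system without inputs can separate when solutions are unique in forward time. We prove that uniqueness alone forces Hölder dependence on the initial state, uniformly on bounded sets. For short times the exponent can be chosen to depend only on the dimension. Along bounded solutions it decays at most exponentially with time, and a third-order relay system shows that such decay occurs. We also characterize Lipschitz dependence and show that, when it fails, no exponent above 1/2 is possible. With more than two modes, uniqueness does not imply Hölder dependence.

**Keywords:** Piecewise affine systems, Filippov solutions, well-posedness, Hölder continuity, second-order sliding, grazing.

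## 1. Introduction

Well-posedness of a piecewise affine system usually means existence and uniqueness of solutions. For Filippov solutions, continuous dependence on the initial state then follows by compactness [2, §8]. That argument gives no rate, so it does not say how accurately the initial state must be known in order to predict the solution.

A one-sided Lipschitz condition gives both uniqueness and a Lipschitz estimate. Thuan and Camlibel [1] showed that few bimodal piecewise affine systems satisfy it, and replaced it by conditions on higher derivatives of the switching function. Their conditions give uniqueness, but no estimate. In this paper we ask what remains of the estimate.

Our main result is that every bimodal piecewise affine system with forward uniqueness satisfies a Hölder estimate on bounded sets. The exponent may decay exponentially with time, as it does for flows of log-Lipschitz vector fields [3]. No transversality or nondegeneracy is assumed. The estimate holds across tangencies of any order, and where solutions switch arbitrarily fast.

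Uniqueness for bimodal and relay systems was studied in [1, 4, 5, 6]. Fast switching was analyzed in [7], and Ivanov [8] constructed chattering solutions that leave sliding sets of order three or more. The quantitative results that we know of need additional structure. Contraction estimates such as [9] impose a one-sided condition on the jump of the vector field. The square-root singularity at a nondegenerate grazing point is classical [10, 11].

The closest result is due to Simpson [12, Theorem 5.1]. For piecewise smooth systems, he gives a linear bound on the distance between a spiralling solution and a second-order sliding solution, on compact sets where both tangencies are quadratic. We have to compare two arbitrary solutions, and to include the boundary of the sliding set. That boundary is also the exceptional set of [1, Theorem 3.4].

Section 2 introduces the systems and gives two examples. Section 3 states the main results, and Section 4 examines their sharpness. The main results are proved in Section 5, and Section 6 contains the conclusions.

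## 2. Bimodal piecewise affine systems

For $x\in\mathbb R^n$ let
$$X_\pm(x)=A_\pm x+e_\pm,\qquad D=X_--X_+,\qquad y(x)=c^Tx+f,\qquad H=\{y=0\},$$
where $c\neq0$. A *(Filippov) solution* is an absolutely continuous function $x$ satisfying
$$\dot x=X_+(x)+\lambda D(x)\tag{1}$$
almost everywhere. Here $\lambda(t)\in[0,1]$ is measurable, equals $0$ when $y>0$, and equals $1$ when $y<0$. Solutions exist for all time, and uniform limits of solutions are solutions [2, §7].

The system is *right-unique* if solutions with the same initial state agree for $t\ge0$. A *$\pm$ arc* is a piece of a solution on which $\dot x=X_\pm(x)$ and $\pm y\ge0$.

We write $X\varphi$ for the derivative of a function $\varphi$ along a vector field $X$, and put $y_j^\pm=X_\pm^jy$. These functions are affine. By the Cayley–Hamilton theorem,
$$y_{n+1}^\pm\in\operatorname{span}\{y_1^\pm,\dots,y_n^\pm\}.\tag{2}$$
Our examples use the following special case of [1, Theorem 3.1.D].

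**Proposition 2.1.** *Suppose that $y_j^-=y_j^+$ for $0\le j<n$, that these $n$ functions have exactly one common zero, and that $y_n^-y_n^+>0$ at this zero. Then (1) is right-unique.*

**Definition 2.2.** Let $0<\alpha\le1$. The system is *$\alpha$-Hölder* if for each $R$ there are $C,\tau>0$ such that
$$|x(t)-\tilde x(t)|\le C|x(0)-\tilde x(0)|^\alpha,\qquad 0\le t\le\tau,$$
for all solutions with $|x(0)|,|\tilde x(0)|\le R$. It is *Lipschitz* if it is $1$-Hölder.

**Example 2.3 (tangency).** The system $y^{(n)}=1+\lambda$, with state $(y,\dots,y^{(n-1)})$, is right-unique by Proposition 2.1. The solution from $(-\delta,0,\dots,0)$ spends a time of order $\delta^{1/n}$ in $\{y<0\}$. Its last coordinate then differs by that amount from that of the solution from $0$. So no exponent above $1/n$ is possible.

For $n=2$ the exponent $1/2$ is attained. Indeed, with $v=\dot y$, the quantity $Q=v^2-2y-2\min(y,0)$ is conserved. Hence $\dot v=1+\mathbf 1_{\{|v|<\beta\}}$ with $\beta=\sqrt{\max(Q,0)}$, and separation of variables shows that $v(t)$ is Lipschitz in $(v(0),\beta)$.

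**Example 2.4 (fast switching).** The system $\dot y=v$, $\dot v=-\operatorname{sgn}y$ conserves $v^2/2+|y|$ and is right-unique. The orbit through $(0,V)$, $V>0$, has period $4V$. Fix $t>0$, and let $V=t/(4N)$ and $V'=t/(4N+2)$ for an integer $N$. The states $((V^2-V'^2)/2,V')$ and $(0,V')$ are $O(N^{-3})$ apart. At time $t$ the first has returned to itself and the second has moved to $(0,-V')$. So no exponent above $1/3$ is possible.

## 3. Dependence on the initial state

**Theorem 3.1.** *For each $n$ there is $\alpha_n\in(0,1)$ such that the following statements are equivalent for every system (1) on $\mathbb R^n$.*

1. *The system is right-unique.*
2. *The system is $\alpha_n$-Hölder.*
3. *For each $R$ there are $C,\tau>0$ such that*
$$|x(t)-\tilde x(t)|\le C\,|x(0)-\tilde x(0)|^{\alpha_n^{\lceil t/\tau\rceil}}\tag{3}$$
*for all $t\geq0$ and all solutions with $|x|,|\tilde x|\le R$ on $[0,t]$.*

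The second result determines when the Lipschitz estimate survives.

**Theorem 3.2.** *The following statements are equivalent.*

1. *The system (1) is Lipschitz.*
2. *It is $\alpha$-Hölder for some $\alpha>1/2$.*
3. *If $\xi\in H$ and $c^TX_-(\xi)\le0\le c^TX_+(\xi)$, then $X_-(\xi)=X_+(\xi)$.*

Statement 3 says that Filippov's first-order uniqueness condition [2, §10, Theorem 2] holds at every point of discontinuity. By Example 2.3 with $n=2$, statement 2 cannot be weakened to $\alpha\ge1/2$.

Both theorems are proved in Section 5.

## 4. Sharpness

The exponential decay of the exponent in (3) cannot be avoided. We write $a\asymp b$ if $a/b$ stays between two positive constants.

**Theorem 4.1.** *The relay system*
$$\dot x_1=x_2,\qquad \dot x_2=x_3-x_1,\qquad \dot x_3=1-x_3+\lambda,\qquad y=x_1,$$
*is right-unique. Let $x$ and $\tilde x$ start at $(0,0,1)$ and $(-\delta,0,1)$. For each integer $N\ge1$ and each $t\in(2\pi(N-1),2\pi N)$,*
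$$|x(t)-\tilde x(t)|\asymp\delta^{2^{-N}}\qquad\text{as }\delta\downarrow0.$$
*For small $\delta$, both solutions have norm at most $3$ on $[0,t]$.*

**Proof.** Proposition 2.1 gives right-uniqueness. Hence $\tilde x$ converges uniformly on $[0,t]$ to $x(s)=(1-\cos s,\sin s,1)$. With $\lambda$ belonging to $\tilde x$,
$$\tilde x_1(s)=1-(1+\delta)\cos s+\int_0^sk(s-s')\lambda(s')\,ds',\qquad k(s)=\tfrac12(e^{-s}+\sin s-\cos s).$$
We have $0\le k(s)\le s^2$ for small $s\ge0$, and $k(2\pi i)<0$ for integers $i\ge1$.

Fix small intervals $J_j$ around $2\pi j$ for $0\le j<N$. For small $\delta$, they contain the support of $\lambda$ in $[0,t]$. Put $\Lambda_j=\int_{J_j}\lambda$ and $\beta_j=\delta+\sum_{i<j}\Lambda_i$. On $J_j$,
$$\tilde x_1(2\pi j+s)=1-\cos s-d_j(s)+r_j(s),$$
where $d_j(s)\asymp\beta_j$ and $r_j\ge0$ is the contribution of $J_j$ to the integral.

Thus $\lambda$ vanishes on $J_j$ unless $|s|\le C\sqrt{\beta_j}$. In this range $r_j=O(\beta_j^{3/2})$, so $\tilde x_1<0$ for $0\le s\le\sqrt{\beta_j}/C$. Inductively, $\Lambda_j\asymp\sqrt{\beta_j}\asymp\delta^{2^{-j-1}}$.

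Finally, $|x(t)-\tilde x(t)|=O(\delta+\sum\Lambda_j)$, while $\tilde x_3(t)-1=\int_0^te^{s-t}\lambda\,ds\asymp\sum\Lambda_j$. ∎

Theorem 3.1 also depends on the number of modes.

**Theorem 4.2.** *The piecewise constant system*
$$\dot x_1=-\operatorname{sgn}x_2,\qquad\dot x_2=\operatorname{sgn}x_1,\qquad\dot x_3=\tfrac12\mathbf 1_{\{|x_1|<x_3<|x_2|\}}$$
*has right-unique Filippov solutions. For each $t>0$ there are pairs of initial states tending to $0$, at mutual distance $\delta$, whose solutions are at least $t/(12\log(1/\delta))$ apart at time $t$.*

**Proof.** The first two equations conserve $\rho=|x_1|+|x_2|$ and have unique solutions. If $\rho=0$, then $\dot x_3=0$ wherever $x_3\ne0$, so $x_3$ is constant.

If $\rho>0$, then $|x_1|$ and $|x_2|$ are piecewise linear in time with slopes $\pm1$, whereas $0\le\dot x_3\le1/2$. The state at any instant therefore determines the signs of $x_3-|x_1|$ and $x_3-|x_2|$ just afterwards, and these signs are nonzero. This gives right-uniqueness.

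Take $\rho=t/(2N)$ and $\delta=3^{-N}\rho$. The solution from $(\rho,0,0)$ has $x_3\equiv0$. Along the solution from $(\rho,0,\delta)$, each passage through $x_1=0$ triples $x_3$, provided that $x_3<\rho/6$ beforehand. There are $N$ passages and $x_3$ is nondecreasing, so $x_3(t)\ge\rho/6=t/(12N)$. For large $N$ we have $N\le\log(1/\delta)$. ∎

## 5. Proofs

We say that a point $\xi_0$ *has exponent $\alpha$* if it has a neighborhood and constants $C,\tau>0$ with the following property. Any two solutions that stay in the neighborhood on $[0,\ell]$, with $\ell\le\tau$, satisfy
$$|x(\ell)-\tilde x(\ell)|\le C|x(0)-\tilde x(0)|^\alpha.$$
Points outside $H$ have exponent $1$. If every point has exponent $\alpha$, then the system is $\alpha$-Hölder, by compactness and local boundedness of the velocities.

Throughout, $\eta\in(0,1]$ is an upper bound for the distance between two solutions at the left end of the interval under discussion. The constants $C$ may change from line to line, and do not depend on the solutions.

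### 5.1. Proof of Theorem 3.1

We sort the points of $H$ into five types and find an exponent for each type.

#### 5.1.1. Preliminaries

The first lemma is a version of Pólya's factorization of disconjugate equations [13].

**Lemma 5.1.** *Let $u=(u_1,\dots,u_m)$ be absolutely continuous on an interval $I$, with*
$$\dot u_j=a_ju_{j+1}+O(|u_1|+\dots+|u_j|)\quad(j<m),\qquad\dot u_m=\varphi+O(|u|).$$
*Assume that $1/M\le a_j(t)\le M$, that the implied constants are at most $M$, and that $\varphi$ does not change sign. Let $I$ be short enough in terms of $m$ and $M$.*

*Then there is a lower triangular Lipschitz matrix $L(t)$, with $\|L-\mathrm{Id}\|\le1/2$ and $\|\dot L\|\le C(m,M)$, such that $U=Lu$ satisfies*
$$\dot U_j=a_j\frac{L_{jj}}{L_{j+1,j+1}}U_{j+1}\quad(j<m),\qquad\dot U_m=L_{mm}\varphi.$$
*Moreover, $I$ splits into at most $3^m$ intervals, inside each of which every $U_j$ is monotone and is positive, negative or identically zero.*

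**Proof.** Write $\dot u=A(t)u+(0,\dots,0,\varphi)^T$, where $A$ is bounded, measurable and zero above its superdiagonal. The fundamental matrix $\Phi$, normalized at an endpoint of $I$, stays close to the identity. Gaussian elimination gives a lower triangular $L$, depending smoothly on $\Phi$, such that $V=L\Phi$ is upper triangular with unit diagonal.

The coefficient matrix for $U$ is $\dot LL^{-1}+LAL^{-1}=\dot VV^{-1}$. The left side is zero above the superdiagonal and the right side is strictly upper triangular. This gives the equations.

The monotone function $U_m$ has at most three intervals of constant sign. On each of them $U_{m-1}$ is monotone, and we continue by induction. ∎

Following the triangular conditions of [1], we call level $j$ *matched* if
$$y_j^--m_jy_j^+\in\operatorname{span}\{y_i^+:i<j\}\quad\text{for some }m_j>0.$$
Level $0$ is matched, with $m_0=1$. If all levels below $r$ are matched, then
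$$S_r=\{y_0^\pm=\dots=y_{r-1}^\pm=0\}$$
is the same set for both signs. Along any solution, the functions $u_j=y_j^+(x)$, $0\le j<r$, then satisfy
$$\begin{aligned}\dot u_j&=\Big(1-\lambda+\lambda\frac{m_{j+1}}{m_j}\Big)u_{j+1}+O(|u_0|+\dots+|u_j|),\qquad j<r-1,\\ \dot u_{r-1}&=(1-\lambda)y_r^++\lambda y_r^-/m_{r-1}+O(|u|).\end{aligned}\tag{4}$$

We use two elementary facts about a nonempty $S_r$. An affine function that vanishes on $S_r$ is a linear combination of $y_0^+,\dots,y_{r-1}^+$. If $y_r^+$ vanishes on $S_r$, then $S_r$ is invariant under $X_+$, and likewise for the other sign.

**Lemma 5.2.** *Let level $1$ be matched, and let $b\in\mathbb R^n$ satisfy $1+c^Tb=1/m_1$. Then $\Psi(x)=x+\min(y(x),0)\,b$ is bi-Lipschitz. It maps solutions of (1) to solutions of the system in which $X_-$ is replaced by the affine field $\bar X_-$ defined by*
$$\bar X_-(x+y(x)b)=X_-(x)+y_1^-(x)b.$$

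**Proof.** The map $\Psi$ fixes $H$ and is an affine bijection of each half-space. Off $H$, apply the chain rule. At almost every time with $y=0$ we have $0=\dot y=(1-\lambda+\lambda m_1)y_1^+$. At such times $y_1^-=0$, so $\bar X_-(x)=X_-(x)$, and also $\frac d{dt}\Psi(x)=\dot x$. ∎

#### 5.1.2. Local structure of a right-unique system

The next lemma is related to the triple integrator example of [6] and to [8, Theorem 1.1(b)], where the lower derivatives of $y$ in the two modes coincide on $H$. We need it for matched levels.

**Lemma 5.3.** *Let $r\ge3$ and let all levels below $r$ be matched. If $y_r^-(\xi_0)>0>y_r^+(\xi_0)$ for some $\xi_0\in S_r$, then the system is not right-unique.*

**Proof.** By (4), a smooth convex combination of $X_\pm$ is tangent to $S_r$ near $\xi_0$. So one solution from $\xi_0$ stays in $S_r$ on some interval $[0,t_*]$. We construct another.

Let $\xi\in H$ be near $\xi_0$, with $y_j^+(\xi)>0$ for $1\le j<r$. Put $\rho=\max_jy_j^+(\xi)^{1/(r-j)}$. Along the trajectory of $X_+$ from $\xi$, the value of $\rho^{-r}y$ at time $\rho s$ is
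$$P(s)+O(\rho s^{r+1}),\qquad P(s)=\sum_{j=1}^{r-1}a_js^j-bs^r,$$
and this expansion can be differentiated. The coefficients range over a compact set on which $b>0$ and the $a_j$ are nonnegative and not all zero.

Since $P(s)/s^r$ is strictly decreasing, $P$ has exactly one positive zero $T$. Eliminating $b$ gives
$$T^iP^{(i)}(T)=-i!\sum_{j=1}^{r-1}\Big[\binom ri-\binom ji\Big]a_jT^j<0,\qquad1\le i<r.$$
In particular, $|P'(T)|\ge(r-1)P'(0)\ge2P'(0)$.

For small $\rho$, the trajectory is therefore a $+$ arc that returns to $H$ after a time $\asymp\rho$. At the return, $|y_1^+|$ has grown by a factor of at least $3/2$, and $-y_j^+\asymp\rho^{r-j}$ for $1\le j<r$. Matching gives $-y_j^-\asymp\rho^{r-j}$ as well, so the same argument applies to the following $-$ arc.

Since $y_1^-=m_1y_1^+$ on $H$, the full cycle multiplies $y_1^+$ by at least $9/4$. It ends with $y_j^+\asymp\rho^{r-j}$ for $1\le j<r$, and can be repeated while the state is near $\xi_0$.

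The functions $y_0^+,\dots,y_{r-1}^+$ are linearly independent, since they vanish to different orders along the trajectory of $X_+$ from $\xi_0$. So we can start in $H$, arbitrarily near $\xi_0$, with $y_j^+=\rho^{r-j}$ for $1\le j<r$. Each cycle lasts a time $\asymp(y_1^+)^{1/(r-1)}$. Summing a geometric series, $y_1^+$ reaches a fixed small $\sigma>0$ within time $C\sigma^{1/(r-1)}$.

Choose $\sigma$ so that this time is less than $t_*$ and too short for the state to leave the neighborhood of $\xi_0$. A uniform limit of these solutions starts at $\xi_0$ and leaves $S_r$ before time $t_*$. ∎

**Lemma 5.4.** *Let the system be right-unique and let $\xi_0\in H$. There is $r$ with $1\le r\le n+1$ such that all levels below $r$ are matched and $\xi_0\in S_r$. Moreover, after possibly exchanging the modes and the sign of $y$, one of the following holds:*

- *(a) $y_r^-(\xi_0)y_r^+(\xi_0)>0$;*
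- *(b) $y_r^-(\xi_0)>0$, and $y_r^+$ vanishes on $S_r$;*
- *(c) $y_r^-$, $y_r^+$ and $D$ vanish on $S_r$;*
- *(d) $r=1$ and $y_1^-(\xi_0)>0\ge y_1^+(\xi_0)$;*
- *(e) $r=2$ and $y_2^-(\xi_0)>0\ge y_2^+(\xi_0)$.*

**Proof.** Take the largest $r\le n+1$ such that the levels below $r$ are matched and $\xi_0\in S_r$. If $r=n+1$, then by (2) both fields leave $S_r$ invariant, and uniqueness gives (c).

Let $r\le n$, and let $p,q$ be the restrictions of $y_r^-,y_r^+$ to $S_r$. No point has $p<0<q$, since a $-$ arc and a different $+$ arc would start there.

Suppose that $p=0<q$ at some point. Then $p\ge0$ nearby, so the affine function $p$ vanishes identically. The trajectory of $X_-$ from that point stays in $H$, while that of $X_+$ enters $\{y>0\}$. This contradicts uniqueness. The case $p<0=q$ is symmetric. Thus the range of $(p,q)$ meets the quadrant $\{p\le0\le q\}$ at most at the origin.

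If $p(\xi_0)=q(\xi_0)=0$, the range is a linear subspace, so $p=mq$ for some $m>0$. Then level $r$ is matched and $\xi_0\in S_{r+1}$, contrary to the choice of $r$.

By symmetry we may therefore assume $p(\xi_0)>0$. If none of (a), (d), (e) holds, then $r\ge3$ and $q(\xi_0)\le0$. Lemma 5.3 gives $q\ge0$ near $\xi_0$. Hence $q\equiv0$, which is (b). ∎

#### 5.1.3. Points of types (a)–(d)

The remaining lemmas do not assume uniqueness.

**Lemma 5.5.** *A point of type (a), (b) or (c) has exponent $r^{-2\cdot3^r}$.*

**Proof.** Near $\xi_0$, Lemma 5.1 applies to (4). We take $\varphi=(1-\lambda)y_r^++\lambda y_r^-/m_{r-1}$ in case (a), $\varphi=\lambda y_r^-/m_{r-1}$ in case (b), and $\varphi=0$ in case (c).

On an interval where $y\equiv0$, we get $u=0$ and $\varphi=0$. This is impossible in case (a), gives $\lambda=0$ in case (b), and gives $D=0$ in case (c). So on a short interval every solution consists of at most $3^r$ arcs.

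For two solutions we obtain at most $2\cdot3^r$ intervals on which both are arcs. It suffices to bound their distance by $C\eta^{1/r}$ on each. This is clear for arcs of the same sign.

Suppose that on $[0,\ell]$ one solution is a $+$ arc from $\xi$ and the other is a $-$ arc. Let $Y_\pm(s)$ be the value of $y$ along the trajectory of $X_\pm$ from $\xi$. Then $Y_+\ge0$ and $Y_-\le C\eta$ on $[0,\ell]$. Put
$$\mu=\max\{|y_j^\pm(\xi)|\ell^j:0\le j\le r,\text{ both signs}\}.$$
Let $\nu=1$ in cases (a) and (b), and $\nu=\operatorname{dist}(\xi,S_r)$ in case (c). Then $\ell^r\nu\le C\mu$. The Taylor remainders of $Y_\pm$ after degree $r$ are $O(\ell^{r+1}\nu)$, and $|D|\le C\nu$ along the $+$ arc.

We claim that $\mu\le C\eta$ when $\xi$ is near $\xi_0$ and $\ell$ is small. Otherwise there is a sequence with $\xi\to\xi_0$, $\ell\to0$ and $\eta/\mu\to0$. Along a subsequence,
$$Y_\pm(\ell s)/\mu\to P_\pm(s)=\sum_{j\le r}p_j^\pm s^j,$$
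where $P_+\ge0\ge P_-$ on $[0,1]$ and the two polynomials are not both zero.

Matching gives $p_j^-=m_jp_j^+$ for $j<r$. Comparing lowest-order terms shows that all these coefficients vanish, so $p_r^+\ge0\ge p_r^-$. In case (a), $p_r^-$ is a positive multiple of $p_r^+$. In case (b), $p_r^+=0\le p_r^-$. In case (c), both are zero. In every case $P_+=P_-=0$, a contradiction.

Thus $\ell^r\nu\le C\eta$. By Gronwall's inequality, the distance is at most $C(\eta+\ell\nu)\le C\eta^{1/r}$. ∎

**Lemma 5.6.** *If $\xi_0\in H$ and $y_1^-(\xi_0)>y_1^+(\xi_0)$, then $\xi_0$ has exponent $1$. In particular, this holds for type (d).*

**Proof.** Near $\xi_0$ we have $\kappa:=y_1^--y_1^+>0$. Put $z=x-yD/\kappa$. Since $\lambda y=\min(y,0)$,
$$\dot z=X_+-y_1^+D/\kappa-(D/\kappa)'\big(yX_++\min(y,0)D\big),$$
which is a Lipschitz function of $x$.

Also $\dot y=y_1^++\lambda\kappa$, and $(y-\tilde y)(\lambda-\tilde\lambda)\le0$ for any two solutions. Near $\xi_0$, the quantity $Q=|z-\tilde z|^2+|y-\tilde y|^2$ is comparable to $|x-\tilde x|^2$. Hence $\dot Q\le CQ$. ∎

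#### 5.1.4. Points of type (e)

Near these points the number of arcs need not be bounded, as Example 2.4 shows. We cut a solution into a bounded number of pieces, each of which is a single arc or lies in a region where fast switching can be controlled.

**Lemma 5.7.** *A point of type (e) has an exponent that depends only on $n$.*

**Proof.** Write $y_1^-=m_1y_1^++\mu y$. The functions $y$ and $y_1^-$ vanish to different orders along the trajectory of $X_-$ from $\xi_0$. So $c^T$ and $c^TA_+$ are independent. Apply Lemma 5.2 with a vector $b$ that also satisfies $c^TA_+b=\mu/m_1$. The new system has $y_1^-=y_1^+$ identically, and $\xi_0$ is still of type (e). We work with this system.

Put
$$y_j=y_j^+,\qquad v=y_1,\qquad g=y_2,\qquad h=X_-v,\qquad\kappa=h-g.$$
Fix an open ball $\mathcal U$ centered at $\xi_0$ on which $h,\kappa\ge c_0>0$. We consider solutions in $\mathcal U$ on intervals of length at most $\tau$. They satisfy
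$$\dot y=v,\qquad\dot v=g+\lambda\kappa.\tag{5}$$

As in the usual regular form for sliding modes, put $z=x-vD/\kappa$. Then
$$\dot z=X_+-gD/\kappa+O(|v|).\tag{6}$$
Let $u_j=y_j(z)=y_j+O(|v|)$ and $u=(u_2,\dots,u_n)$. Since $y_1(z)=0$, (2) shows that $u_{n+1}$ is a fixed linear combination of $u_2,\dots,u_n$. Hence
$$\dot u=Bu+O(|u_2|+|v|),\qquad (Bu)_j=u_{j+1},\tag{7}$$
with a constant matrix $B$.

Write $[y]_\pm=\max(\pm y,0)$, and define
$$\mathcal E=\tfrac12v^2+|u_2|[y]_++h[y]_-,\qquad\mathcal C=\{x\in\mathcal U:u_2\le0,\ \mathcal E\le K^2u_2^2\}.$$
The function $\mathcal E$ is a variant of the energy in the proof of [1, Theorem 3.4]. Energy estimates also underlie the uniqueness theory of analytic impact systems [14]. We choose $K\le1$ small in Step 4, and then $\tau$ small in terms of $K$. The constants in Steps 1–4 depend on neither.

**Step 1. If $x$ is an arc and $\tilde x$ is any solution, then $|x-\tilde x|\le C\sqrt\eta$.**

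Let $x$ be a $+$ arc and put $\Lambda(t)=\int_0^t\tilde\lambda$. Gronwall's inequality gives $|x-\tilde x|\le C(\eta+\Lambda)$. By (5),
$$\tilde v-v\ge c_0\Lambda-C\tau\Lambda-C\eta\ge\tfrac12c_0\Lambda-C\eta.$$
Since $0\le\dot\Lambda\le1$, we have $\int_0^t\Lambda\ge\Lambda(t)^2/2$. Therefore
$$\tilde y\ge\tilde y-y\ge\tfrac14c_0\Lambda^2-C\eta.$$
So $\Lambda\le C\sqrt\eta$ whenever $\tilde y\le0$, and $\Lambda$ does not increase while $\tilde y>0$. This proves the claim. For a $-$ arc, use $1-\tilde\lambda$ and reverse the signs.

**Step 2. Every solution splits into at most $4+5\cdot3^n$ pieces, each of which is an arc or lies in $\mathcal C$.**

Let $Z$ be the set of times at which $v=0$. On an interval without such times, $y$ is strictly monotone and there are at most two arcs. After removing at most four arcs, we may assume that both endpoints belong to $Z$.

*An auxiliary function.* We first eliminate $v$ from (7), by constructing a Lipschitz function $\hat u$ with
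$$\hat u=u\ \text{ on }Z,\qquad\dot{\hat u}=B\hat u+O(|\hat u_2|).\tag{8}$$
Let $J$ be a component of the complement of $Z$, translated to $(0,\ell)$. Put $m_J=\int_J|u_2|$.

By (5), $\dot v\ge-|g|$. Integrate this from the left end if $v<0$ on $J$, and up to the right end if $v>0$. In both cases
$$\max_J|v|\le\int_J|g|\le m_J+C\tau\max_J|v|.$$
So $0<\max_J|v|\le2m_J$. By (7), $u(t)=e^{Bt}(u(0)+d(t))$ with $|d|\le Cm_J$.

Let $\beta(t)$ be the first component of $e^{Bt}u(0)$. Then $|\beta-u_2|\le Cm_J$, so $\int_J|\beta|\ge3m_J/4$. The set $\Gamma=\{t\in J:|\beta(t)|\ge m_J/(4\ell)\}$ therefore satisfies $\int_\Gamma|\beta|\ge m_J/2$. Define on $J$
$$\hat u(t)=e^{Bt}\big(u(0)+\chi(t)d(\ell)\big),\qquad\chi(t)=\frac{\int_{\Gamma\cap(0,t)}|\beta|}{\int_\Gamma|\beta|}.$$
Then $\hat u=u$ at both ends of $J$. The difference $\dot{\hat u}-B\hat u$ is zero off $\Gamma$ and is $O(|\beta|)$ on $\Gamma$. On $\Gamma$ we also have $|\hat u_2-\beta|\le Cm_J\le C\tau|\beta|\le|\beta|/2$. So the equation in (8) holds on $J$.

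These pieces are uniformly Lipschitz, and together with $u|_Z$ they form a Lipschitz function. Almost everywhere on $Z$ we have $\dot{\hat u}=\dot u$ and $v=0$. This proves (8).

Apply Lemma 5.1 to (8), and let $W$ be the first component of $L\hat u$. It equals $\hat u_2$ times a factor in $[1/2,3/2]$. We obtain at most $3^n$ intervals on which $W$ is monotone and does not change sign. It remains to cut each such interval $I$ into at most five pieces.

We may assume that $|W|$ is nondecreasing on $I$. Indeed, reversing time changes only the signs of $v$ and $B$, and this affects neither the argument below nor the inequalities defining $\mathcal C$.

*Cutting $I$.* Let $t_0$ be the first time in $I$ with $v=0$ and $y\ge0$. Before $t_0$, or on all of $I$ if there is no such time, every zero of $v$ lies in $\{y<0\}$, where $\dot v>0$. So this part contains at most one zero of $v$ and at most three arcs.

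For $t\ge t_0$, put $G(t)=\max_{[t_0,t]}|g|$. We claim that
$$|v|\le C\tau G,\qquad[y]_-\le C\tau^2G^2.\tag{9}$$

- If $v(t)<0$, integrate $\dot v\ge-|g|$ from the preceding zero of $v$. This gives $|v(t)|\le\tau G(t)$.
- A visit to $\{y<0\}$ begins at a time $s\ge t_0$ with $y(s)=0$ and $v(s)\le0$. During the visit $c_0\le\dot v\le C$. Hence $v^2+[y]_-\le Cv(s)^2\le C\tau^2G^2$.
- If $v(t)>0$ and $y(t)\ge0$, integrate $\dot v=g$ from the preceding zero of $v$ or from the end of the preceding visit, whichever is later.

This proves (9).

Since $u(t_0)=\hat u(t_0)$ and $|W|$ is nondecreasing, (7)–(9) give
$$|u_2-\hat u_2|+|g-\hat u_2|\le C\tau(G+|W|).$$
Taking maxima over $[t_0,t]$ yields $G\le3|W|$ for small $\tau$. Consequently,
$$|u_2-\hat u_2|+|g-\hat u_2|+|v|\le C\tau|\hat u_2|,\qquad[y]_-\le C\tau^2\hat u_2^2.\tag{10}$$

If $W\ge0$ on $I$, then $g\ge0$ after $t_0$, and so $v\ge0$ and $y\ge0$. Almost everywhere on $\{y=0\}$ we have $0=\dot v=g+\lambda\kappa$, which forces $\lambda=0$. The rest of $I$ is thus one $+$ arc.

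If $W\le0$ on $I$, the solution is a $+$ arc from $t_0$ until $y$ first vanishes. From then on, (9) gives $[y]_+\le C\tau^2|\hat u_2|$. With (10), this yields $u_2\le0$ and $\mathcal E\le C\tau^2u_2^2$. For small $\tau$, this last piece lies in $\mathcal C$.

**Step 3. A piece in $\mathcal C$ splits into at most $3^n$ intervals, on each of which**
$$\mathcal E(t)\le C\,\mathcal E(s)^{1/2}\qquad\text{for }s\le t.\tag{11}$$

In $\mathcal C$ we have $|v|\le2K|u_2|$, so Lemma 5.1 applies directly to (7). Let $U_2$ be the first component of $Lu$, and take one of the resulting intervals. If $u_2\equiv0$ there, then $\mathcal E\equiv0$. Otherwise $u_2<0$ in its interior, and $|U_2|$ is monotone.

Where $y>0$,
$$\dot{\mathcal E}=v(g-u_2)+y\tfrac d{dt}|u_2|,\qquad g-u_2=O(|v|).$$
Where $y<0$, we have $\dot{\mathcal E}=\dot h\,[y]_-$. Almost everywhere on $\{y=0\}$, we have $\mathcal E=\dot{\mathcal E}=0$. Since $\log(U_2/u_2)$ is Lipschitz, it follows that
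$$\dot{\mathcal E}\le\Big(C+\big[\tfrac d{dt}\log|U_2|\big]_+\Big)\mathcal E.$$
For interior times $s\le t$, integration gives
$$\mathcal E(t)\le C\mathcal E(s)\max\Big(1,\frac{|u_2(t)|}{|u_2(s)|}\Big)\le C\frac{\mathcal E(s)}{|u_2(s)|}\le C\mathcal E(s)^{1/2}.$$
The last inequality uses the definition of $\mathcal C$. The endpoints follow by continuity.

**Step 4. A polynomial bound for the derivative of the flow.**

For $0<\epsilon<1$, define the open set
$$\mathcal R_\epsilon=\{x\in\mathcal U:\ u_2<-\epsilon,\ \ |v|<3K|u_2|,\ \ |y|+|v|>\epsilon\}.$$
Consider the initial states whose solutions stay in $\mathcal R_\epsilon$ on $[0,t]$, where $t\le\tau$. We claim that on this open set the time-$t$ map is locally Lipschitz with constant
$$C\epsilon^{-\gamma},\qquad\gamma=3+60n^23^n.\tag{12}$$

All crossings of $H$ in $\mathcal R_\epsilon$ are transversal. So the map is locally bi-Lipschitz, and it is smooth wherever neither endpoint of the solution lies in $H$. Such initial states have full measure, so it suffices to bound a first variation $\delta x$ along such a solution.

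*Removing the time shift.* For small $K$ we have $g\le u_2/2<0$. Let $a=g$ on $+$ arcs and $a=h$ on $-$ arcs. Then $E=v^2-2ay$ satisfies
$$E\ge\epsilon^2/C,\qquad |y|/E\le1/(2|a|),\qquad\dot E=-2\dot ay.$$
Define
$$\vartheta=\frac{v\,\delta y-2y\,\delta v}{E},\qquad\rho=\frac{v\,\delta v-a\,\delta y}{E},\qquad\zeta=\delta x-\vartheta\dot x.$$
Let $\zeta_j$ and $\zeta_a$ denote the linear parts of $y_j$ and $a$ applied to $\zeta$. Direct substitution gives $\zeta_0=2\rho y$ and $\zeta_1=\rho v$.

At a crossing, $\vartheta=\delta y/v$ is minus the variation of the crossing time, and $\zeta$ is the variation of the crossing point. This is true from both sides. So $\vartheta$, $\zeta$ and $\rho=\zeta_1/v$ are continuous across $H$.

On each arc, $\dot\zeta=A_\pm\zeta-\dot\vartheta\dot x$. The equations for $\zeta_0$ and $\zeta_1$ become
$$2y\dot\rho+v(\rho+\dot\vartheta)=0,\qquad v\dot\rho+a(\rho+\dot\vartheta)=\zeta_a.$$
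Thus $\dot\rho=v\zeta_a/E$ and $\rho+\dot\vartheta=-2y\zeta_a/E$. The function $\sigma=\rho-y\zeta_a/E$ is continuous across $H$, and $\dot\sigma=-y\frac d{dt}(\zeta_a/E)$. Hence
$$|\rho|+|\dot\vartheta|\le2|\sigma|+2\frac{|\zeta_a|}{|a|},\qquad|\dot\sigma|\le\frac{|\dot\zeta_a|}{2|a|}+\frac{|\zeta_a||\dot a|}{2a^2}.\tag{13}$$

*A weighted norm.* Put
$$w_j=|u_2|+\dots+|u_j|,\qquad\omega=\sum_{j=2}^{n-1}\frac{|u_{j+1}|}{w_j},\qquad N=|\sigma|+|\zeta|+\sum_{j=2}^n\frac{|\zeta_j|}{w_j}.$$
The function $N$ is continuous. For $2\le j\le n$, both $|y_{j+1}|$ and $|\dot w_j|$ are at most $(\omega+C)w_j$, by (7) and $|v|\le3w_2$.

On a $+$ arc, $\zeta_a=\zeta_2$, $\dot a=y_3$ and $|a|\ge w_2/2$. So (13) gives $|\rho|+|\dot\vartheta|\le6N$, and $|\dot\zeta|\le CN$. We also have $|\zeta_{j+1}|\le(\omega+C)w_jN$. For $j=n$, this follows from (2) and $\zeta_1=\rho v$. Therefore
$$|\dot\zeta_j|=|\zeta_{j+1}-\dot\vartheta y_{j+1}|\le7(\omega+C)w_jN,\qquad|\dot\sigma|\le9(\omega+C)N.$$

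On a $-$ arc, $|a|\ge c_0$, so $|\dot\vartheta|+|\dot\zeta|+|\dot\sigma|\le CN$. Combining the two cases,
$$\dot N\le\big(9n\,\omega+C+C\lambda/w_2\big)N.\tag{14}$$

*Integrating the coefficient.* By (5), $c_0\lambda\le\dot v+|g|$. Integration by parts and $|v|\le3Kw_2$ give
$$c_0\int\frac\lambda{w_2}\le C+\Big[\frac v{w_2}\Big]_0^t+\int\frac{v\dot w_2}{w_2^2}\le C+3K\int\omega.$$
We fix $K$ so small that the integral of the coefficient in (14) is at most $C+10n\int\omega$.

Lemma 5.1 applies to (7) in $\mathcal R_\epsilon$, with $a_j=1$. Index $U=Lu$ like $u$. For $2\le j<n$,
$$|u_{j+1}|\le2|\dot U_j|+Cw_j,\qquad\epsilon+|U_j|\le3w_j.$$
Each $|U_j|$ is bounded and has at most $3^n$ intervals of monotonicity. It follows that
$$\int\omega\le C+6\sum_j\int\frac{|\dot U_j|}{\epsilon+|U_j|}\le C+6n3^n\log(1/\epsilon).$$

Finally, $N(0)+|\vartheta(0)|\le C\epsilon^{-3}|\delta x(0)|$, while $|\dot\vartheta|\le CN$ and $|\delta x|\le N+C|\vartheta|$. Gronwall's inequality in (14) now gives (12).

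**Step 5. Comparison of two solutions.**

Let $x$ and $\tilde x$ stay in the ball concentric with $\mathcal U$ of half the radius. Take the common refinement of their partitions from Steps 2 and 3. The number of intervals is bounded in terms of $n$. It therefore suffices to prove a Hölder estimate on each interval $[0,\ell]$, with an exponent depending only on $n$.

If either solution is an arc, Step 1 applies. Otherwise both lie in $\mathcal C$ and satisfy (11). We may assume that $\eta$ is small, and we write $\eta=\epsilon^{2\gamma+3}$. Let $t_1$ be the first time with $\mathcal E(x)\le\epsilon$, or $t_1=\ell$ if there is none.

If $t_1>0$, then on $[0,t_1]$ the solution $x$ satisfies
$$u_2\le-\sqrt\epsilon,\qquad |v|\le2K|u_2|,\qquad |y|+|v|\ge\epsilon/C.$$
So the tube of radius $\epsilon^2$ around it lies in $\mathcal R_{\epsilon^2}$. Consider the solutions starting on the segment from $x(0)$ to $\tilde x(0)$. As long as all of them remain in the tube, (12) keeps them within $C\epsilon^{-2\gamma}\eta=C\epsilon^3$ of $x$. Hence none of them reaches the boundary of the tube, and
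$$|x-\tilde x|\le C\epsilon^3\quad\text{on }[0,t_1].$$
This also holds trivially if $t_1=0$.

If $t_1<\ell$, both energies are at most $C\epsilon$ at $t_1$, because $\mathcal E$ is Lipschitz. By (11), $|v|+|\tilde v|\le C\epsilon^{1/4}$ on $[t_1,\ell]$. On this interval, the definition of $z$ and (6) give
$$|x-\tilde x|\le|z-\tilde z|+C\epsilon^{1/4},\qquad|\dot z-\dot{\tilde z}|\le C|z-\tilde z|+C\epsilon^{1/4}.$$
Thus $|x-\tilde x|\le C\epsilon^{1/4}=C\eta^{1/(8\gamma+12)}$ on $[0,\ell]$. ∎

#### 5.1.5. Completion of the proof

Suppose that the system is right-unique. By Lemmas 5.4–5.7, every point has an exponent $\alpha_n\in(0,1)$ that depends only on $n$. This gives statement 2.

Assume statement 2, with constants $C_0\ge1$ and $\tau$. Applying it on $k=\lceil t/\tau\rceil$ consecutive intervals gives (3), with constant
$$C_0^{1+\alpha_n+\dots+\alpha_n^{k-1}}\le C_0^{1/(1-\alpha_n)}.$$
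Statement 3 clearly implies right-uniqueness. ∎

### 5.2. Proof of Theorem 3.2

The implication $1\Rightarrow2$ is immediate.

For $2\Rightarrow3$, suppose that $\xi\in H$ satisfies $y_1^-(\xi)\le0\le y_1^+(\xi)$ and $D(\xi)\ne0$. Along the trajectory of $X_\pm$ from $\xi\pm\delta c$,
$$\pm y\ge\delta|c|^2-C\delta t-Ct^2.$$
So both trajectories are solutions up to time $t=c_1\sqrt\delta$, for a small fixed $c_1>0$. At that time they differ by $tD(\xi)+O(\delta)$. This excludes every exponent above $1/2$.

For $3\Rightarrow1$, let $\xi_0\in H$, and let $p,q$ be the restrictions of $y_1^-,y_1^+$ to $H$. If $pq>0$ at $\xi_0$, then Lemma 5.5 with $r=1$ gives exponent $1$. If $p>q$ at $\xi_0$, then Lemma 5.6 does.

In the remaining case, $p\le0\le q$ at $\xi_0$. Since $p-q=c^TD$, statement 3 shows that the range of $(p,q)$ meets this quadrant only at the origin. The range is then a linear subspace, and $p=m_1q$ for some $m_1>0$. Statement 3 also shows that $D$ vanishes on the nonempty set $H\cap\{q=0\}$. Hence $D=qd$ on $H$ for some vector $d$.

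If $q\equiv0$, the vector field is continuous. Otherwise $c^Td=m_1-1$, and Lemma 5.2 applies with $b=-d/m_1$. On $H$ it gives
$$\bar X_-=X_++qd+m_1qb=X_+,$$
so the transformed field is continuous. A continuous piecewise affine field is globally Lipschitz, and $\Psi$ is bi-Lipschitz. In both cases the system is Lipschitz. ∎

## 6. Conclusions

For bimodal piecewise affine systems without inputs, right-uniqueness of Filippov solutions is equivalent to Hölder dependence on the initial state on bounded sets. Repeated grazing can make the exponent decay exponentially with time, and along bounded solutions it decays no faster. Lipschitz dependence holds exactly when Filippov's first-order condition holds at every discontinuity. With more modes, the Hölder estimate fails already for a piecewise constant system in dimension three.

We have not determined the best value of $\alpha_n$. The proof gives a very small number, whereas the examples show only that $\alpha_n\le1/n$ and $\alpha_2\le1/3$.
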